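\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\inte}{int}

\title{Transport of densities by systems with two-dimensional orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controllable driftless system on a closed manifold can steer any smooth positive probability density to any other. We show that controllability is far from necessary. Every closed connected oriented manifold of dimension $n\ge3$ carries a two-input system with the same property whose orbits have dimension at most two. The time-varying feedback is smooth and loses no derivatives in $C^k$, $k\ge1$. If the orbits have dimension at most one, the size of the feedback cannot be bounded by the $C^s$ distance between the densities for any $s<n-1$. This threshold is sharp on tori.
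\end{abstract}

\section{Introduction}

This paper concerns the transport of probability densities on a closed, connected, oriented Riemannian manifold $M$ of dimension $n$ by a driftless control-affine system
\begin{equation}\label{eq:sys}
\dot x=\sum_{i=1}^m u_if_i(x)
\end{equation}
with smooth vector fields. Caponigro and Vicari \cite[Proposition 1]{CV} proved that, if \eqref{eq:sys} is controllable, any smooth positive probability density is carried onto any other by the time-one flow of a time-varying feedback. We ask how much of their hypothesis is needed. A feedback never moves a particle off its orbit, and controllability means that there is a single orbit. The question is therefore how small the orbits can be.

The answer consists of an example and a lower bound. On every such $M$ with $n\ge3$ we construct two vector fields whose orbits are surfaces or points, and which nevertheless steer any smooth positive probability density exactly to any other (Theorem~\ref{thm:main}). Each particle is confined to a null set, of codimension at least $n-2$. Yet, for every $k\geq 1$, the $C^k$ norm of the feedback is controlled by the $C^k$ distance between the densities.

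Conversely, if the orbits are curves or points, bounding even the supremum of the feedback requires at least $n-1$ derivatives of the densities (Theorem~\ref{thm:lower}). So, for transport without loss of derivatives in dimension $n\ge3$, the least number of inputs and the least maximal dimension of the orbits are both equal to two, whatever the topology of $M$.

\subsection{Contents}

Section~\ref{sec:criterion} replaces controllability by a weaker sufficient condition, Proposition~\ref{prop:criterion}: away from certain rest points, the orbits form a foliation with dense leaves and expanding holonomy. The proof uses the spectrum of a transfer operator.

Section~\ref{sec:example} contains the example. Subsection~\ref{sec:plane} recalls two existence theorems for foliations, Subsection~\ref{sec:main} states the main result, and Subsections~\ref{sec:frame} and~\ref{sec:surgery} give the construction. Section~\ref{sec:lower} proves the lower bound and its sharpness. We first discuss earlier work and fix the notation.

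\subsection{State of the art}

When all directions are admissible, the transport of smooth densities is Moser's theorem \cite{Moser}. Khesin and Lee \cite{KL} extended it to bracket-generating distributions by solving a subelliptic Poisson equation; see \cite[Section 8.2]{E} for a recent account of this method. In \cite{CV} the bracket condition is replaced by controllability, through the work of Agrachev and Caponigro \cite{AC} on the group of diffeomorphisms; see also \cite{Rag}. Other results restrict the controls, to open-loop ones for approximation \cite{AS} or to gradient fields for exact realization \cite{AG}. These theorems concern systems that can join any two points.

One uncontrollable example is classical. For a Diophantine constant vector field on a torus, the linear equation behind Moser's method is solved by Fourier series, with optimal estimates due to R\"ussmann \cite{Russ}. Whether a single volume-preserving field can do the same on another manifold is the subject of the Greenfield--Wallach and Katok conjectures; see \cite{Forni}. For a foliation, the linear equation belongs to top-degree leafwise cohomology, which Haefliger \cite{Haef} expressed in terms of holonomy. Leafwise cohomology has been computed for some homogeneous foliations, for instance in \cite{MM}. We know of no earlier construction on an arbitrary manifold in which all orbits are null sets.

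Several ideas are borrowed. The transfer operator is of the type studied by Ruelle \cite{Ruelle}. The use of local expansions to pass from dense orbits to ergodicity goes back to Sullivan; see \cite{DKN}. Holes with prescribed holonomy occur in Thurston's construction of foliations \cite{Th}, and Meigniez \cite{Mei} enlarges the holonomy to make leaves dense. Here the holes are not filled. They are collapsed to sets of rest points, near which the linear equation is always solvable.

\subsection{Preliminaries}

The volume form $dV$ is normalized to have total mass one. A \emph{density} is a smooth positive function with integral one. For a diffeomorphism $P$ and a function $\rho$, we define $P_\#\rho$ by requiring $(P_\#\rho)\,dV$ to be the pushforward of $\rho\,dV$. The flow of a vector field $f$ is denoted by $e^{tf}$.

We write $\|\cdot\|_k$ for the $C^k$ norm, defined by covariant derivatives, and $\|\cdot\|_s$ for the H\"older norm if $s$ is not an integer. A linear operator between spaces of smooth functions is called \emph{bounded} if it is bounded from $\|\cdot\|_k$ to $\|\cdot\|_k$ for every integer $k\ge1$.

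A \emph{feedback} is a map $\bu:[0,1]\times M\to\R^m$, measurable in $t$ and smooth in $x$, which is bounded together with each of its $x$-derivatives. It \emph{steers} $\rho_0$ to $\rho_1$ if the time-one map $\phi$ of \eqref{eq:sys} satisfies $\phi_\#\rho_0=\rho_1$.

\begin{definition}
System \eqref{eq:sys} has the \emph{transport property} if any density $\rho_0$ can be steered to any density $\rho_1$. It has the property \emph{without loss} if, in addition, the feedback can be chosen smooth on $[0,1]\times M$ and such that
\begin{equation}\label{eq:noloss}
\sup_t\|\bu(t,\cdot)\|_k\le C\|\rho_1-\rho_0\|_k\qquad\text{for every integer }k\ge1.
\end{equation}
Here $C$ depends only on the system, on $k$, and on an upper bound for the $C^k$ norms of $\rho_0,\rho_1,1/\rho_0,1/\rho_1$.
\end{definition}

For $w\in C^\infty(M,\R^m)$ put $\cD w=\dv\big(\sum_iw_if_i\big)$. The following reduction is Moser's.

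\begin{lemma}\label{lem:moser}
The transport property holds if and only if every smooth function of mean zero is in the range of $\cD$. It holds without loss if $\cD$ has a bounded right inverse on these functions.
\end{lemma}

\begin{proof}
If $\cD w=\rho_0-\rho_1$, set $\rho_t=(1-t)\rho_0+t\rho_1$ and $\bu=w/\rho_t$. Then $\rho_t$ solves the continuity equation $\partial_t\rho_t+\cD(\rho_t\bu)=0$, so $\bu$ steers $\rho_0$ to $\rho_1$. A bounded right inverse gives \eqref{eq:noloss}. Conversely, integrating the continuity equation of any steering feedback gives $\rho_0-\rho_1=\cD\int_0^1\rho_t\bu\,dt$. Every smooth function of mean zero is a multiple of a difference of densities.
\end{proof}

Let $\cP$ be the group generated by the maps $e^{af_i}$, with $a\in C^\infty(M)$.

\begin{theorem}[Orbit Theorem \cite{Sus}]\label{thm:orbit}
The orbits of $\cP$ are the reachable sets of \eqref{eq:sys}. They are connected immersed submanifolds, and the tangent space to the orbit at $z$ is spanned by the vectors $(P_*f_i)(z)$, with $P\in\cP$ and $1\le i\le m$.
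\end{theorem}

Suppose that an open set $U$ is a union of orbits of the same dimension $d$. These orbits are then the leaves of a foliation of $U$. Given $z\in U$, choose fields $Y_1,\dots,Y_d$ of the form $P_*f_i$ that are independent at $z$, and put
\begin{equation}\label{eq:Phi}
\Phi^z_\tau=e^{\tau_dY_d}\circ\dots\circ e^{\tau_1Y_1},\qquad\tau\in\R^d.
\end{equation}
These maps belong to $\cP$, because $e^{tP_*f_i}=P\circ e^{tf_i}\circ P^{-1}$. For small $\tau$ they preserve each plaque near $z$, and they carry $z$ to all nearby points of its plaque. By subdividing a path in a leaf, we see that its holonomy is induced by an element of $\cP$.

\section{Controllability of the continuity equation along a foliation}\label{sec:criterion}

This section gives a sufficient condition for the transport property that allows small orbits. It involves two notions.

\begin{definition}
A \emph{radial source} is a compact set of common zeros of $f_1,\dots,f_m$ with a neighborhood of the following kind. The neighborhood is identified with an open disc bundle of positive rank over a manifold, not necessarily compact, and on it one of the $f_i$ is the Euler field $x\cdot\partial_x$ of the fibers.
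\end{definition}

\begin{definition}
Let $U\subset M$ be a foliated open set. A nonempty compact set $K\subset U$ is \emph{expanding} if every $z\in K$ is joined to a point of $\inte K$ by a path in its leaf whose linear holonomy strictly increases the length of every nonzero normal vector.
\end{definition}

\begin{proposition}\label{prop:criterion}
Let $Z$ be a finite, possibly empty, union of disjoint radial sources, and let $U=M\setminus Z$. Assume that
\begin{itemize}
\item[$(i)$] the orbits in $U$ have the same dimension, and each is dense in $U$;
\item[$(ii)$] the foliation of $U$ by orbits has an expanding set $K$.
\end{itemize}
Then \eqref{eq:sys} has the transport property without loss.
\end{proposition}

Besides the Orbit Theorem, the proof uses the following spectral result.

\begin{theorem}[Hennion \cite{Hen}]\label{thm:hennion}
Let $L$ be a continuous operator on a complex Banach space whose unit ball is totally bounded for a weaker norm $|\cdot|$. Suppose that $\|L^jv\|\le c_j\|v\|+C_j|v|$ for all $j$ and $v$. Then every spectral value of $L$ of modulus greater than $\liminf c_j^{1/j}$ is an isolated eigenvalue of finite algebraic multiplicity.
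\end{theorem}

\begin{remark}
A controllable system satisfies $(i)$ and $(ii)$ with $Z=\emptyset$ and $K=M$, since the normal spaces are zero. Thus Proposition~\ref{prop:criterion} contains \cite[Proposition 1]{CV}, and adds the estimate \eqref{eq:noloss}. Our feedback is smooth in time, whereas the one constructed there is piecewise constant.
\end{remark}

\begin{remark}\label{rem:anosov}
The proposition also applies, with $Z=\emptyset$ and $K=M$, to smooth fields spanning the weak stable bundle of a transitive Anosov flow. The leaves are dense, and long flow lines have expanding holonomy.

For instance, let $A\in SL_{n-1}(\Z)$ have one simple eigenvalue $\lambda\in(0,1)$, with eigenvector $v$, and all its other eigenvalues outside the closed unit disc. For any $n\ge3$ one can take $A=B^{-2}$, where $B$ is the companion matrix of $t^{n-1}-t^{n-2}-\dots-1$. On the quotient of $\T^{n-1}\times\R$ by $(x,t+1)\sim(Ax,t)$, the fields $f_1=\partial_t$ and $f_2=\lambda^{-t}v\cdot\partial_x$ are analytic, everywhere independent and in involution. They have the transport property without loss.
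\end{remark}

For the rest of the section we assume $(i)$ and $(ii)$. Let $C_K^\infty$ be the space of smooth functions supported in $K$. For bounded operators $A,B$ defined on a subspace of $C^\infty(M)$, write
\[
A\sim B\quad\text{if}\quad A-B=\cD W\ \text{ for some bounded operator }W.
\]
This equivalence relation is compatible with sums and with composition on the right by bounded operators. If $A\sim I$, then $A$ preserves integrals. Our aim is to prove that $I\sim0$ on functions of mean zero.

The continuity equation gives
\[
(e^{af_i})_\#\rho-\rho=-\dv\Big(af_i\int_0^1(e^{taf_i})_\#\rho\,dt\Big).
\]
By composition,
\begin{equation}\label{eq:push}
P_\#\sim I\qquad\text{for every }P\in\cP.
\end{equation}
For the family $\Phi^z_\tau\circ P$, the resulting functions $W_\tau\rho$ depend smoothly on $\tau$, with locally uniform bounds. We may therefore average \eqref{eq:push} over $\tau$ in a compact set.

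\begin{lemma}\label{lem:reduce}
There is a bounded operator $A:C^\infty(M)\to C^\infty_K$ with $A\sim I$.
\end{lemma}

\begin{proof}
Consider one radial source, and let $f$ be the field of the system that is radial near it. On its disc bundle define $B\rho$ by
\[
(B\rho)\,dV=\int_{-\infty}^0(e^{tf})^*(\rho\,dV)\,dt.
\]
In a trivialization with fiber coordinate $x\in\R^c$ and $dV=v(x,y)\,dx\,dy$, this reads
\[
B\rho(x,y)=\frac1{v(x,y)}\int_0^1r^{c-1}(v\rho)(rx,y)\,dr.
\]
Hence $B$ is bounded over compact subsets of the bundle, and $\dv((B\rho)f)=\rho$.

Choose a cutoff $\zeta$, compactly supported in the bundle and equal to one near the source. We take disjoint supports for different sources. Summing over the sources, set
\[
A_1\rho=\rho-\sum\dv\big(\zeta(B\rho)f\big)=\Big(1-\sum\zeta\Big)\rho-\sum(f\zeta)B\rho.
\]
The operator $A_1$ is bounded, $A_1\sim I$, and all the functions $A_1\rho$ are supported in one compact set $K_1\subset U$.

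By $(i)$, each point of $K_1$ has a neighborhood that some element of $\cP$ maps into $\inte K$. Choose finitely many such neighborhoods, with maps $P_l$, and subordinate smooth functions $\eta_l$ whose sum is one on $K_1$. By \eqref{eq:push}, the operator $A\rho=\sum_l(P_l)_\#(\eta_lA_1\rho)$ has the required properties.
\end{proof}

The next operator expands across the leaves and averages along them.

\begin{lemma}\label{lem:transfer}
There are $\theta\in(0,1)$ and a positive operator $\cL$ on $C^0(M)$, continuous on each $C^k(M)$, such that:
\begin{itemize}
\item[$(a)$] $\cL\rho$ is supported in $K$ and $\|\cL\rho\|_{L^1}\le\|\rho\|_{L^1}$;
\item[$(b)$] $\cL$ preserves the integral of functions supported in $K$, and $\cL\sim I$ on $C_K^\infty$;
\item[$(c)$] for all $j,k\ge1$,
\[
\|\cL^j\rho\|_k\le\theta^{jk}\,\|\cL^j1\|_0\,\|\rho\|_k+C_{j,k}\|\rho\|_{k-1}.
\]
\end{itemize}
\end{lemma}

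\begin{proof}
Fix $z_0\in K$. By $(ii)$ there is $P\in\cP$ that strictly expands the normal space at $z_0$ and satisfies $z_1=P(z_0)\in\inte K$. Put $P_\tau=\Phi_\tau^{z_1}\circ P$. Take foliated coordinates $(x,y)\in\R^d\times\R^{n-d}$ centered at $z_0$, with plaques $\{y=\mathrm{const}\}$, such that $\{x=0\}$ is orthogonal to the leaf at $z_0$. For $(\tau,z)$ near $(0,z_1)$ we have
\[
P_\tau^{-1}(z)=\big(x(\tau,z),y(z)\big),
\]
where $y$ does not depend on $\tau$ and $\partial_\tau x$ is invertible.

Define $\psi_x(z)=(x,y(z))$. The differential $D\psi_0(z_1)$ is $DP^{-1}(z_1)$ followed by the orthogonal projection onto the normal space. Its norm is therefore less than one. Choose a neighborhood $\mathcal N\subset\R^d\times\inte K$ of $(0,z_1)$ on which $(\tau,z)\mapsto(x(\tau,z),z)$ is a diffeomorphism onto its image, and such that $\|D\psi_x(z)\|\le\theta_0<1$ on that image.

Next choose a neighborhood $O$ of $z_0$ and a function $\beta\in C_c^\infty(\R^d)$, nonnegative and of integral one, such that $(\tau,P_\tau(z'))\in\mathcal N$ for $\tau\in\operatorname{supp}\beta$ and $z'\in O$. If $\chi\in C_c^\infty(O)$ is nonnegative, the change of variable from $\tau$ to $x$ gives
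\begin{equation}\label{eq:piece}
\int\beta(\tau)\,(P_\tau)_\#(\chi\rho)(z)\,d\tau=\int a(x,z)\,\rho(\psi_x(z))\,dx.
\end{equation}
The weight $a$ is smooth, nonnegative, and compactly supported in the image of $\mathcal N$.

Cover $K$ by finitely many sets $O$. Choose the functions $\chi$ with sum at most one on $M$ and equal to one on $K$. Let $\cL$ be the sum of the operators \eqref{eq:piece}, and let $\theta\in(0,1)$ bound the numbers $\theta_0$. The left side of \eqref{eq:piece}, together with \eqref{eq:push}, gives $(a)$ and $(b)$.

By the right side, $\cL^j\rho(z)$ is a finite sum of integrals
\[
\int a_j(\xi,z)\,\rho(\Psi_\xi(z))\,d\xi,
\]
with smooth, compactly supported weights $a_j\ge0$, and with $\|D\Psi_\xi\|\le\theta^j$ on their supports. The total weight at $z$ is $\cL^j1(z)$. After $k$ differentiations, the only terms containing $\nabla^k\rho$ are $a_j\,\nabla^k\rho(D\Psi_\xi,\dots,D\Psi_\xi)$. They contribute at most $\theta^{jk}\cL^j1(z)\|\rho\|_k$. All other terms are bounded by $C_{j,k}\|\rho\|_{k-1}$. This proves $(c)$.
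\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
Fix $k\ge1$ and let $r$ be the spectral radius of $\cL$ on $C^k(M,\mathbb C)$. By $(a)$ and $(b)$, $r\ge1$. Since $\limsup\|\cL^j1\|_0^{1/j}\le r$, Theorem~\ref{thm:hennion} and $(c)$ show that the spectrum outside the disc of radius $\theta r$ consists of isolated eigenvalues of finite multiplicity. In particular there is an eigenvalue of modulus $r$, and $(a)$ forces $r=1$. Property $(a)$ also excludes nontrivial Jordan blocks at $1$.

The spectral projection onto $\ker(I-\cL)$ is thus
\begin{equation}\label{eq:Pi}
\Pi=\lim_{\lambda\downarrow1}\,(\lambda-1)\sum_{j\ge0}\lambda^{-j-1}\cL^j.
\end{equation}
This formula does not depend on $k$. It shows that $\Pi$ is positive and preserves integrals on $C_K^\infty$. The range $E$ of $\Pi$ has finite dimension, so it equals $\Pi(C^\infty)$ by density. Hence $E$ does not depend on $k$ either, and $E\subset C_K^\infty$. We now return to real functions.

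The operator $R=(I-\cL+\Pi)^{-1}$ exists on each $C^k$, $k\ge1$, and these inverses agree by uniqueness in $C^1$. So $R$ is bounded. Since $\Pi R=\Pi$,
\[
\rho=(I-\cL)R\rho+\Pi\rho.
\]
This identity shows that $R$ preserves $C_K^\infty$. With $(b)$, it gives
\begin{equation}\label{eq:IPi}
I\sim\Pi\quad\text{on }C_K^\infty.
\end{equation}

It remains to treat $E$. If $e\in E$, then $|e|\le\cL|e|$. The two sides have the same integral, so $\cL|e|=|e|$. By $(a)$ and \eqref{eq:Pi},
\[
\big\|\Pi\rho-|e|\big\|_{L^1}\le\big\|\rho-|e|\big\|_{L^1}
\]
for every smooth $\rho$. Thus $|e|$ lies in the $L^1$ closure of $E$, which is $E$. Being a finite-dimensional vector lattice of functions, $E$ has a basis $e_1,\dots,e_N$ of nonnegative functions for which the open sets $G_a=\{e_a>0\}$ are disjoint. We normalize them to have integral one.

Let $\rho\in C_c^\infty(G_a)$ be nonnegative with integral one. Then $\rho\le Ce_a$ for some $C$, so $0\le\Pi\rho\le Ce_a$, and therefore $\Pi\rho=e_a$. Given $a$ and $b$, hypothesis $(i)$ provides $P\in\cP$ and such a function $\rho$ with $P_\#\rho$ supported in $G_b$. By \eqref{eq:push} and \eqref{eq:IPi},
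\[
e_a-e_b=(\Pi\rho-\rho)+(\rho-P_\#\rho)+(P_\#\rho-\Pi P_\#\rho)
\]
is in the range of $\cD$. These differences span the mean-zero subspace of $E$. On that finite-dimensional space $\cD$ therefore has a bounded right inverse.

With $A$ from Lemma~\ref{lem:reduce}, we obtain $I\sim A\sim\Pi A\sim0$ on smooth functions of mean zero. Lemma~\ref{lem:moser} completes the proof.
\end{proof}

\section{Transport via two-dimensional orbits}\label{sec:example}

The examples of Remark~\ref{rem:anosov} live on special manifolds, and in general one cannot ask that all orbits be surfaces. The sphere $S^4$ has no field of $2$-planes. On $S^3$, every foliation by surfaces has a compact leaf \cite{Nov}, which separates the sphere and which no mass can cross. Radial sources remove both obstructions.

\subsection{Preliminaries on plane fields}\label{sec:plane}

A \emph{plane field} is a smooth rank-two subbundle of the tangent bundle. We use two existence theorems.

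\begin{theorem}[Wood \cite{Wood}]\label{thm:wood}
Every transversely orientable plane field on a closed $3$-manifold is homotopic to an integrable one.
\end{theorem}

\begin{theorem}[Thurston \cite{Th}; see also \cite{MV}]\label{thm:thurston}
Let a plane field on a closed manifold of dimension at least four be integrable near a compact set $C$. Then it is homotopic, relative to $C$, to an integrable plane field.
\end{theorem}

A homotopy of plane fields induces a bundle isomorphism, so a frame can be carried along it.

\subsection{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $M$ be a closed, connected, oriented manifold of dimension $n\ge3$. There are smooth vector fields $f_1,f_2$ on $M$ such that
\begin{itemize}
\item[$(i)$] every orbit of $\dot x=u_1f_1(x)+u_2f_2(x)$ is a point or an immersed surface;
\item[$(ii)$] this system has the transport property without loss.
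\end{itemize}
\end{theorem}

The theorem follows at once from Proposition~\ref{prop:criterion} and the next two statements. The first provides a foliation with a frame, and the second enlarges its holonomy.

\begin{lemma}\label{lem:frame}
For $M$ as in Theorem~\ref{thm:main}, there are a closed submanifold $Z_0$, possibly empty, with components of codimension at least two, and smooth vector fields $X_1,X_2$ on $M$ with the following properties. Both fields vanish on $Z_0$. On $M\setminus Z_0$ they are independent and span an integrable plane field. On a tubular neighborhood of each component of $Z_0$, one of them is the Euler field.
\end{lemma}

\begin{proposition}\label{prop:surgery}
The fields of Lemma~\ref{lem:frame} can be modified into smooth fields $f_1,f_2$ that satisfy the hypotheses of Proposition~\ref{prop:criterion}, with two-dimensional orbits in $U$.
\end{proposition}

\begin{remark}
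The other main result of \cite{CV} realizes the optimal transport maps of a smooth, bounded, uniformly convex domain $\Omega\subset\R^n$ as flows. It admits no improvement of this kind. Let $\zeta\in C_c^\infty(\Omega)$ equal one near $x_0$. For small $v$, the map $T(x)=x+\nabla(\zeta(x)\,v\cdot x)$ is a diffeomorphism and the gradient of a convex function. It is therefore the optimal map from the uniform measure to its image, and $T(x_0)=x_0+v$. If all these maps are flows of the system, the orbits are open in $\Omega$, so $\Omega$ lies in a single orbit.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:frame}}\label{sec:frame}

If $n=3$, then $M$ is parallelizable. Apply Theorem~\ref{thm:wood} to the plane field spanned by two members of a global frame, and take $Z_0=\emptyset$. Assume from now on that $n\ge4$.

\medskip\noindent\emph{Step 1: the first field.}
Choose a nonempty closed submanifold $\Sigma$ with Euler characteristic $\chi(\Sigma)=\chi(M)$, whose components have positive even codimension and trivial normal bundle. For odd $n$, a circle will do. For even $n$, take an orientable surface of suitable genus, embedded in a coordinate $\R^3$, together with finitely many points.

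The components of $\Sigma$ have disjoint product neighborhoods with complex normal coordinate $x$. Let $W$ be the complement of the open tubes $\{|x|<1\}$. It is connected and has nonempty boundary. This boundary consists of bundles of odd-dimensional spheres, so $\chi(W)=\chi(M)-\chi(\Sigma)=0$. By Hopf's theorem, the Euler field of the tubes extends to a field $X_1$ with no zeros on $W$.

\medskip\noindent\emph{Step 2: the second field.}
The bundle $\nu=TW/\R X_1$ has rank $n-1$. We orient it by putting $X_1$ first, and we orient the normal bundle of an oriented curve by putting its tangent first. On $\partial W$ we have $\nu\cong T\partial W$, and $ix$ is a nowhere zero section.

Extend $ix$ to a section of $\nu$ transverse to zero. Its zero set is a closed oriented one-dimensional submanifold $\Gamma$ of the interior of $W$. The class $[\Gamma]\in H_1(W;\Z)$ is dual to the relative Euler class. It does not depend on the extension, and it is unchanged by homotopies of $X_1$ through nowhere zero fields relative to $\partial W$.

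Take disjoint tubes $S^1\times D^{n-1}$ around the components of $\Gamma$, with coordinates $(\vartheta,x)$ such that $\partial_\vartheta$ orients $\Gamma$. Since $S^{n-1}$ is simply connected, we can deform $X_1$ near these tubes until $X_1=\partial_\vartheta$ on them. Let $W'$ be $W$ with the open tubes removed, and put $\partial'=\partial W'\setminus\partial W$.

Now choose a new transverse extension of $ix$, equal to $x\cdot\partial_x$ on the tubes around $\Gamma$. Its zero set consists of $\Gamma$, with the same orientation, and a closed one-manifold $\Gamma'\subset W'$. Hence $\Gamma'$ is null-homologous in $W$. It is also null-homologous in $W'$, because $\Gamma$ has codimension at least three.

Consider the problem of extending $x\cdot\partial_x$ from $\partial'$ to a nowhere zero section of $\nu$ over $W'$, with no condition on $\partial W$. By Poincar\'e--Lefschetz duality, the two obstructions lie in
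\[
H^{n-1}(W',\partial';\Z)\cong H_1(W',\partial W;\Z),\qquad
H^n(W',\partial';G)\cong H_0(W',\partial W;G),
\]
where $G=\pi_{n-1}(S^{n-2})$. The first obstruction is $[\Gamma']=0$. The second group vanishes, since $W'$ is connected and $\partial W\ne\emptyset$. So the section exists.

Lift it to a smooth field $X_2$ that equals $x\cdot\partial_x$ near $\Gamma$. After adjusting it in a collar of $\partial W$, extend it to the punctured tubes around $\Sigma$ so that it is tangent to the hypersurfaces $\{|x|=\mathrm{const}\}$ and invariant under dilations of $x$.

\medskip\noindent\emph{Step 3: integrability.}
Put $Z_0=\Sigma\cup\Gamma$. The fields $X_1,X_2$ are independent on $M\setminus Z_0$. On a small punctured tube around each component of $Z_0$, one of them is the Euler field. The other is dilation invariant and tangent to the hypersurfaces $\{|x|=\mathrm{const}\}$. There the plane field is the product of a line field with the radial direction, and is integrable.

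Remove smaller open tubes from $M$ and double the resulting manifold. The product structure gives a smooth plane field on the double. Apply Theorem~\ref{thm:thurston} relative to a closed collar of the common boundary, keep one half, and put the tubes back. Carrying the frame along the homotopy gives a smooth frame of an integrable plane field on $M\setminus Z_0$, unchanged near $Z_0$.

Finally, in each tube multiply the field that is not the Euler field by a function that is positive for $x\ne0$, flat at $x=0$, and equal to one away from $Z_0$. The derivatives of a dilation invariant field grow at most like powers of $1/|x|$. The product therefore extends smoothly by zero. \qed

\subsection{Proof of Proposition~\ref{prop:surgery}}\label{sec:surgery}

Let $q=n-2$, and let $\mathcal F_0$ be the foliation of $M\setminus Z_0$ given by Lemma~\ref{lem:frame}. Following the Euler fields, we see that all its leaves meet one compact subset of $M\setminus Z_0$.

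\medskip\noindent\emph{Step 1: disjoint boxes.}
There are finitely many disjoint compact transverse $q$-discs whose interiors together meet every leaf. To construct them, cover the compact set above by finitely many closed foliated boxes, each inside a larger chart, and treat the boxes in turn. Every plaque of the current box has a point $(x,y)$ outside the discs already chosen. A small transverse disc $\{x\}\times D$ through that point misses them too. Finitely many of these new discs have interiors meeting all plaques of the box. A small perturbation makes their coordinates $x$ distinct, so they are disjoint.

Identify the interior of each disc with $\R^q$. By compactness, we can scale these coordinates so that the cubes $(-1,1)^q$ already meet every leaf. The maps
\[
(x_1,x_2,y)\mapsto e^{x_1X_2}\circ e^{x_2X_1}(y)
\]
thicken the discs to disjoint foliated boxes $Q\times\R^q$, relatively compact in $M\setminus Z_0$. Here $Q$ is a small open square centered at $0$, and $X_2=\partial_{x_1}$ in these coordinates. We perform Steps 2 and 3 in each box.

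\medskip\noindent\emph{Step 2: the new plane field.}
Let $C=[-9,9]^q$. Choose smooth fields $V_0,\dots,V_{2q}$ on $\R^q$, supported in $C$, which on $[-8,8]^q$ are the fields
\[
(\log2)\,y\cdot\partial_y,\qquad\partial_{y_l},\qquad\sqrt2\,\partial_{y_l}\qquad(1\le l\le q).
\]
Choose disjoint closed round discs $\Delta_*,\Delta_0,\dots,\Delta_{2q}$ in $Q$, with $\Delta_*$ centered at $0$. In the interior of $\Delta_j$ choose two points $p_j^+,p_j^-$ with different second coordinates.

Let $\vartheta_j^\pm$ be the polar angles around these points. There is a closed one-form $\omega_j$ on $Q\setminus\{p_j^+,p_j^-\}$ that equals $\pm d\vartheta_j^\pm/2\pi$ near $p_j^\pm$ and vanishes outside a compact subset of $\inte\Delta_j$. Indeed, $(d\vartheta_j^+-d\vartheta_j^-)/2\pi$ differs from the prescribed form by an exact form in each of these three regions. It suffices to subtract the differential of a smooth function extending the three primitives.

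On $\Delta_j\times\R^q$ replace the plane field $dy=0$ by
\begin{equation}\label{eq:plane}
dy=V_j(y)\,\omega_j.
\end{equation}
Let $Z$ be the union of $Z_0$ and all the sets $\{p_j^\pm\}\times C$, and put $U=M\setminus Z$. The new plane field is smooth on $U$, and agrees with the old one outside the sets $\Delta_j\times C$. It is integrable: where $\omega_j=dF$, the map $(x,y)\mapsto e^{-F(x)V_j}(y)$ is a submersion whose fibers are tangent to it. Call the resulting foliation $\mathcal F$. The set $U$ is connected, since $Z$ lies in finitely many submanifolds of codimension at least two.

\medskip\noindent\emph{Step 3: the two fields.}
A field $\xi$ on $\Delta_j\times\R^q$ with no $y$-component has a lift $\widehat\xi=\xi+\omega_j(\xi)V_j$ tangent to \eqref{eq:plane}. Choose such a field $\xi$ that equals $(x-p_j^\pm)\cdot\partial_x$ near $\{p_j^\pm\}\times C$, and equals $X_1$ outside a compact subset of $\inte\Delta_j\times\R^q$. Choose also a smooth function $b\ge0$ that vanishes exactly on $\{p_j^+,p_j^-\}\times C$, is flat there, and equals one outside such a compact subset. Set
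\[
f_1=\widehat\xi,\qquad f_2=b\,\widehat{\partial_{x_1}}
\]
on $\Delta_j\times\R^q$, and $f_i=X_i$ elsewhere.

The angular forms annihilate radial vectors, so $f_1=(x-p_j^\pm)\cdot\partial_x$ near $\{p_j^\pm\}\times C$. The field $f_2$ extends smoothly by zero, since $b$ is flat and the derivatives of $\omega_j$ grow at most like powers of $|x-p_j^\pm|^{-1}$. Thus $f_1,f_2$ are smooth on $M$, and $Z$ is a finite disjoint union of radial sources.

The orbits in $U$ are contained in leaves of $\mathcal F$. In $\Delta_j\times\R^q$, the trajectories of $f_2$ project to horizontal lines, each containing at most one of the points $p_j^\pm$. Hence every such trajectory in $U$ leaves $\Delta_j\times\R^q$ in at least one direction of time. Just outside, $f_1$ and $f_2$ are independent. So every orbit in $U$ has dimension two and is open in its leaf. As leaves are connected, the orbits in $U$ are exactly the leaves of $\mathcal F$.

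\medskip\noindent\emph{Step 4: the leaves are dense.}
Let $T_a$ be the cube $\{0\}\times(-1,1)^q$ in the $a$-th box, and let $O_a$ be the union of the leaves of $\mathcal F$ that meet it. The open sets $O_a$ cover $U$. To see this, remove from a leaf of $\mathcal F_0$ the discs $\Delta_j\times\{y\}$, $y\in C$, that it contains. They are disjoint and locally finite in the leaf, so the remainder is connected. It lies in one leaf of $\mathcal F$ and still meets some $T_a$. By Step 3, every leaf of $\mathcal F$ contains such a remainder.

Consider a loop in $Q$, based at $0$, that avoids the discs $\Delta_l$ with $l\ne j$ and has winding numbers $\pm1$ around $p_j^+$ and $0$ around $p_j^-$. By \eqref{eq:plane}, its holonomy is $e^{\pm V_j}$. On $[-4,4]^q$ the holonomy maps therefore include $y\mapsto2y$ and the translations by $\pm1$ and $\pm\sqrt2$ in each coordinate.

Add $\sqrt2$ repeatedly to one coordinate, returning to $[-1,1]$ by integer steps each time. Doing so for each coordinate shows that a leaf meeting $T_a$ meets it in a dense set. Such a leaf is dense in $O_a$, so it lies in every $O_b$ that intersects $O_a$. Since $U$ is connected, all the $O_a$ equal $U$, and every leaf is dense.

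\medskip\noindent\emph{Step 5: an expanding set.}
Take $K=\Delta_*\times[-1,1]^q$ in one box. From $(x,y)\in K$ move to $(0,y)$, double $y$, and return to $[-\frac12,\frac12]^q$ by integer translations. After $N$ repetitions the path ends in $\inte K$, and its linear holonomy in the coordinates $y$ is $2^NI$. Over $K$, the coordinate norm and the Riemannian norm on the normal bundle are equivalent. Taking $N$ large shows that $K$ is expanding. \qed

\section{Loss of derivatives for one-dimensional orbits}\label{sec:lower}

We now show that surfaces cannot be replaced by curves in Theorem~\ref{thm:main}, on any manifold. The result covers in particular all single-input systems.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, and suppose that all orbits of \eqref{eq:sys} have dimension at most one. Let $0\le s<n-1$ and $\varepsilon,R>0$. There is a density $\rho$ with $\|\rho-1\|_s<\varepsilon$ such that no feedback satisfying
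\begin{equation}\label{eq:cost}
\int_0^1\sup_x|\bu(t,x)|\,dt\le R
\end{equation}
steers $1$ to $\rho$. In particular, if $n\ge3$, the system does not have the transport property without loss.
\end{theorem}

\begin{remark}
The threshold $n-1$ cannot be raised, by the argument of \cite{Russ}. On $\T^n$ take $f_1=\alpha\cdot\partial_x$ with $\alpha=(1,2^{1/n},\dots,2^{(n-1)/n})$, so that $|\kappa\cdot\alpha|\ge c|\kappa|^{1-n}$ for all nonzero $\kappa\in\Z^n$. The numbers $\kappa\cdot\alpha$ with $|\kappa|\le N$ are $c(2N)^{1-n}$-separated. Hence
\[
\sum_{0<|\kappa|\le N}|\kappa\cdot\alpha|^{-2}\le CN^{2(n-1)}.
\]
For smooth $h$ of mean zero, the Fourier series solution of $f_1w=h$ is smooth. The Cauchy--Schwarz inequality on dyadic shells gives
\[
\|w\|_0\le C\sum_{j\ge0}2^{j(n-1-s)}\|h\|_s.
\]
By Lemma~\ref{lem:moser} and its proof, the transport property holds, and for every $s>n-1$ the feedback satisfies $\sup|\bu|\le C_s\|\rho_1-\rho_0\|_s/\min(\inf\rho_0,\inf\rho_1)$.

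We do not settle the endpoint $s=n-1$. Nor do we determine which manifolds carry a system with one-dimensional orbits that has the transport property with loss.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $U$ be the open set where some $f_i$ is nonzero. We may assume that $U\ne\emptyset$. At each $z\in U$ the vectors $f_i(z)$ span a line, which contains two vectors of length $(\sum_i|f_i(z)|^2)^{1/2}$. These vectors form a double cover $\widetilde U$ of $U$, with a tautological smooth vector field $F$. We lift functions, fields and the metric to $\widetilde U$. Then $f_i=a_iF$, where the $a_i$ are smooth and $\sum a_i^2=1$.

The field $F$ is bounded. If $U\neq M$, it also satisfies $|F|\le C\operatorname{dist}(\cdot,M\setminus U)$. It is therefore complete. Write $p_t=e^{tF}(p)$, and let $J_t(p)>0$ be the Jacobian of $e^{tF}$ at $p$. For every $t$, the integral of $J_t$ is the volume of $\widetilde U$, which is finite. Given $\ell\ge1$, there is consequently a point $p$ such that
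\begin{equation}\label{eq:average}
\int_{-R}^{\ell+R}J_t(p)\,dt\le\Big(1+\frac{2R}\ell\Big)\int_0^\ell J_t(p)\,dt,
\end{equation}
because both sides have the same integral over $\widetilde U$. Fix such a point, and let $\gamma\subset M$ be the projection of $\{p_t:0\le t\le\ell\}$.

Suppose that a feedback satisfying \eqref{eq:cost} steers $1$ to $\rho$. Its vector field lifts to $(\sum u_ia_i)F$. The lifted time-one map thus has the form $\phi(z)=e^{\tau(z)F}(z)$, meaning the flow of $F$ for the time $\tau(z)$, with $\tau$ smooth and $|\tau|\le R$. Its differential is $De^{tF}|_{t=\tau(z)}\circ(I+F\otimes d\tau)$. The equation $\phi_\#1=\rho$ becomes
\[
\rho(\phi(z))\,J_{\tau(z)}(z)\,\big(1+F\tau(z)\big)=1.
\]
Evaluate it at $z=p_t$, multiply by $J_t(p)$, and put $\sigma(t)=t+\tau(p_t)$. The chain rule for Jacobians gives
\[
\rho(p_{\sigma(t)})\,J_{\sigma(t)}(p)\,\sigma'(t)=J_t(p).
\]
So $\sigma$ is an increasing diffeomorphism of $\R$ with $|\sigma(t)-t|\le R$, and
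\[
\int_0^\ell\rho(p_t)J_t(p)\,dt=\int_{\sigma^{-1}(0)}^{\sigma^{-1}(\ell)}J_t(p)\,dt\le\int_{-R}^{\ell+R}J_t(p)\,dt.
\]
Together with \eqref{eq:average}, this proves that every density reachable under \eqref{eq:cost} satisfies
\begin{equation}\label{eq:min}
\min_\gamma\rho\le1+\frac{2R}\ell.
\end{equation}

It remains to violate \eqref{eq:min}. The curve $\gamma$ has length at most $C\ell$. For small $r$, its $2r$-neighborhood therefore has volume at most $C\ell r^{n-1}$. Take $r=c\,\ell^{-1/(n-1)}$, with $c$ independent of $\ell$ and so small that this volume is at most $\frac12$. Mollifying the indicator of the $r$-neighborhood gives a smooth function $\eta$ such that
\[
0\le\eta\le1,\qquad\eta|_\gamma=1,\qquad\int\eta\,dV\le\tfrac12,\qquad\|\eta\|_s\le Cr^{-s}.
\]
Set
\[
\rho=1+\frac{5R}\ell\Big(\eta-\int\eta\,dV\Big).
\]
For large $\ell$ this is a density, and $\rho\ge1+5R/(2\ell)$ on $\gamma$, contrary to \eqref{eq:min}. Moreover,
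\[
\|\rho-1\|_s\le CR\,\ell^{-1+s/(n-1)}\longrightarrow0\qquad\text{as }\ell\to\infty.
\]
This proves the first assertion. If $n\ge3$ we may take $s=1$, which contradicts \eqref{eq:noloss} for $k=1$.
\end{proof}

\end{document}
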